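# A Parameterized Classification of SAT-Based Query Entailment in ALC, ALCI, ALCQ and ALCQI

Claude

*Autonomous unpublished manuscript*

## Abstract

Query entailment in description logics such as ALC is coNP-complete in data complexity. Every fixed query can therefore be handed to a SAT solver, but the exponent of the direct encoding grows with the query. We ask when this growth can be avoided: when does entailment have a fixed-parameter algorithm that may call a SAT solver, with the size of the TBox and the query as parameter?

We answer this for Boolean unions of conjunctive queries in ALC, ALCI, ALCQ and ALCQI, in three case studies. The first covers every decidable class of queries, with arbitrary TBoxes. Three computable widths determine whether a many-one reduction to UNSAT exists, whether boundedly many solver calls suffice, and whether any number of calls suffices. If the third width, the *rooted width*, is unbounded, entailment is complete for the class $\Pi^p_2[*k,1]$ of de Haan and Szeider. The second case study shows that the rooted width of a single query gives the optimal exponent, for the worst TBox, up to a logarithmic factor. The third covers every decidable class of TBoxes, with arbitrary queries, where the dividing line is materializability.

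The algorithms and completeness results are unconditional. The impossibility results assume that the complement of Clique has no non-uniform nondeterministic fpt-algorithm, and that sparse ∃∀-formulas need exponential time even with a SAT oracle.

## 1 Introduction

Deciding whether a knowledge base entails a conjunctive query is a central reasoning task for description logics. For ALC and its extensions by inverse roles and counting, the task is coNP-complete in data complexity (Schaerf 1993; Glimm et al. 2008). This promises a polynomial-size SAT encoding for every fixed TBox and query. However, the direct encoding has a clause for each way of mapping the query into the data, so the degree of the polynomial grows with the number of query variables.

De Haan (2018) argued that description logics should be analysed with parameterized notions of tractability beyond FPT, in particular with fpt-reductions to SAT. He applied these notions to concept satisfiability. For query entailment he considered the Horn logic ELI, and observed that polynomial data complexity can hide an exponent that grows with the query. Together, these two threads raise a further question: *when does query entailment in a non-Horn logic admit an fpt-reduction to SAT?*

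Existing classifications concern algorithms without a solver. Grohe (2007) and Chen (2014) characterized the tractable classes of conjunctive queries and of their unions. Barceló et al. (2019) extended this to Horn ontologies. For non-Horn ontologies, data complexity has been studied through constraint satisfaction (Bienvenu et al. 2014; Lutz and Wolter 2017), whose tractable cases are now known to share a fixed exponent (Bodirsky 2026). Fixed-parameter algorithms are also known for data of bounded cliquewidth (Lutz, Sabellek and Schulze 2022). To our knowledge, even the parameterized complexity of unrestricted query entailment in ALC has not been determined.

We obtain the following results for Boolean unions of conjunctive queries in ALC, ALCI, ALCQ and ALCQI. Their negative parts use Hypotheses A and B of Section 2.

1. For every decidable class of queries, with arbitrary TBoxes, we determine which of three kinds of fpt-reduction to (UN)SAT exist (Theorem 6). If none exists, entailment is $\Pi^p_2[*k,1]$-complete. In particular, the unrestricted problem is complete for this class.
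2. A query of rooted width $w$ can be evaluated in time $n^{O(w+1)}$ with a solver. For large $w$, some TBox requires time $n^{\Omega(w/\log w)}$ (Theorem 11).
3. A decidable class of TBoxes, with arbitrary queries, admits an fpt-algorithm with a solver exactly if all its members are materializable (Theorem 14). This dichotomy holds although, with counting, classical data complexity has none unless P = NP.

The widths reflect a simple fact. In these logics, a TBox can switch concepts and anonymous trees on and off, but it cannot force a new edge between two individuals. What defeats the solver is a highly connected part of the query that is linked to *many* switchable positions.

The proofs build on several known ideas. Splitting a query into a named part and trees is standard (Glimm et al. 2008). Our embeddings follow Grohe (2007) and Marx (2010). The closest structural analogue is the classification of counting query answers (Chen and Mengel 2015), where Dell, Roth and Wellnitz (2019) use grids attached to the free variables. We also use the easy/hard argument of Kadin (1988), and the way Lutz and Wolter (2017) encode truth values.

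**Outline.** Section 2 provides the complexity-theoretic tools. Sections 3 to 5 contain the case studies, each ending with a summary table. Sections 6 and 7 discuss what remains open and conclude.

## 2 Parameterized Complexity Theory

We refer to Flum and Grohe (2006) for background. Throughout, $f$ denotes some computable function.

**FPT and SAT calls.** An *fpt-algorithm* runs in time $f(k)N^{O(1)}$ on inputs of size $N$ with parameter $k$. Clique, parameterized by the clique size, is W[1]-complete. The class para-NP is defined by nondeterministic fpt-algorithms. Its complement class para-coNP consists of the problems with a many-one fpt-reduction to UNSAT.

The class $\mathrm{FPT}^{\mathrm{NP}}$ is defined by fpt-algorithms with a SAT oracle. Running time always includes writing the oracle queries. In $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$, the number of calls is at most $f(k)$. Thus
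$$\text{para-coNP}\subseteq \mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]\subseteq \mathrm{FPT}^{\mathrm{NP}}.$$

**The classes $\Sigma^p_2[*k,1]$ and $\Pi^p_2[*k,1]$.** Given a circuit $C(X,Y)$ of weft 1 and constant depth, and a parameter $k$, ask whether some assignment to $X$ makes $C$ true for all assignments to $Y$ with exactly $k$ ones. The class $\Sigma^p_2[*k,1]$ consists of the problems that fpt-reduce to such a problem (de Haan and Szeider 2017). Its complement class is $\Pi^p_2[*k,1]$.

We use a more convenient complete problem. An instance of *Clique Avoidance* consists of a graph $G$, a parameter $k$, and a 3CNF formula $\Phi$ whose variables include the vertices of $G$. It is positive if $\Phi$ has a satisfying assignment whose true vertices contain no $k$-clique.

**Lemma 1.** *The following are equivalent for a parameterized problem $L$.*

1. *$L\in\Sigma^p_2[*k,1]$.*
2. *Some nondeterministic fpt-algorithm outputs, on each run, a Clique instance with parameter at most $f(k)$, and the input is in $L$ if and only if some run outputs a negative instance.*
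3. *$L$ fpt-reduces to Clique Avoidance.*

*Proof.* (1 ⇒ 2) Reduce to the defining problem and guess the assignment to $X$. Whether some assignment of weight $k$ falsifies the remaining circuit is a W[1] question, so it reduces to Clique.

(2 ⇒ 3) By adding universal and isolated vertices, assume that all runs output the same vertex set $V$ and the same parameter $k'\ge2$. Let the vertices of $G$ be the injective maps from two-element subsets of $\{1,\dots,k'\}$ to $V$. Two of them are adjacent if their domains differ and they agree where both are defined. The $\binom{k'}2$-cliques of $G$ correspond to the injective maps $\{1,\dots,k'\}\to V$. By the Cook–Levin construction, let $\Phi$ describe a run and make a vertex of $G$ true exactly if its image is an edge of the output.

(3 ⇒ 1) Add vertices that $\Phi$ forces to be false until $G$ has at least $k$ vertices. With a new variable $y_v$ for each vertex $v$, take the weft-1 circuit
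$$\Phi\wedge\neg\Big(\bigwedge_v(y_v\to v)\wedge\bigwedge_{u\ne v,\ uv\notin E(G)}(\neg y_u\vee\neg y_v)\Big).\qquad\square$$

**Hypotheses.** Our impossibility results use the following assumptions.

- **Hypothesis A.** No nondeterministic fpt-algorithm decides the complement of Clique, even with advice of fpt length that depends only on $k$ and the number of vertices.
- **Hypothesis B.** For some $\delta>0$, no deterministic algorithm with a SAT oracle decides in time $O(2^{\delta\ell})$ the truth of $\exists X\forall Y\psi$, where $\psi$ is a 3DNF formula with $\ell$ terms.

Hypothesis A implies that W[1] is not contained in para-coNP. Hypothesis B is a second-level analogue of the Exponential Time Hypothesis. De Haan and Szeider (2017) use assumptions of this kind to support their hardness theory.

## 3 Case Study 1: Restricting the Queries

In this section the TBox is arbitrary, and the query comes from a given class. We define the logics and the widths, recall what is known, and then prove the classification.

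### The Description Logics

ALC concepts are built from concept names, $\top$ and $\bot$ using $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$ and $\forall R.C$, where $R$ is a role name. The letter I adds inverse roles, and Q adds number restrictions $({\ge}j\,R.C)$. We fix one of the logics ALC, ALCI, ALCQ and ALCQI.

A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$. An ABox $\mathcal A$ is a finite nonempty set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ is a role name. The semantics is the usual one, with the unique name assumption.

A *conjunctive query* (CQ) is a finite nonempty set of atoms $A(x)$ and $r(x,y)$, with all variables existentially quantified. A *match* is a homomorphism from these atoms into an interpretation. A *UCQ* is a finite nonempty disjunction of CQs. We write $\mathcal T,\mathcal A\models q$ if every model of $\mathcal T$ and $\mathcal A$ satisfies $q$. The parameter is $\kappa=|\mathcal T|+|q|$, and $n$ is the size of $\mathcal A$. For a class $\mathcal C$ of UCQs, $\mathrm{Ent}(\mathcal C)$ is the entailment problem restricted to $q\in\mathcal C$.

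A *forest structure* is an interpretation with a distinguished set of elements, called *anchors*, subject to the following conditions. Call a role edge a *tree edge* unless both its ends are anchors.

- The tree edges form an undirected forest, without loops or parallel edges.
- Each tree of this forest contains at most one anchor.
- If the logic has no inverse roles, each element has at most one incoming tree edge, and anchors have none.

A tree without an anchor is *floating*. A *morphism* is a homomorphism that sends anchors to anchors.

**Proposition 2** (unravelling; see Glimm et al. 2008). *For every model $\mathcal I$ of $\mathcal T,\mathcal A$ there is a model $\mathcal J$ that is a forest structure without floating trees. Its anchors are the individuals, and the edges between them are exactly the role assertions. There is a homomorphism $\mathcal J\to\mathcal I$ that fixes the individuals and preserves every concept of the logic.*

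The elements of $\mathcal J$ are the walks in $\mathcal I$ that start at an individual, do not begin with an asserted edge, and never immediately reverse a step. Without inverse roles, only forward steps are used.

### Patterns and Widths

A *pattern* for $q$ is a finite forest structure over the signature of $q$ that satisfies $q$. A pattern $F$ is *minimal* if every morphism $g:F'\to F$ from a pattern $F'$ for $q$ has a *section*, that is, a morphism $s:F\to F'$ with $g\circ s=\mathrm{id}$.

**Lemma 3.** *Every forest structure that satisfies $q$ receives a morphism from a minimal pattern. Up to isomorphism there are finitely many minimal patterns, and they can be computed from $q$.*

*Proof.* Call a pattern *small* if it has at most $|q|$ elements. Every forest structure satisfying $q$ contains a small pattern, namely the image of a match.

Among the small patterns that map to the given structure, choose $F$ least in the following sense: every small pattern that maps to $F$ also receives a morphism from $F$. This is possible by finiteness. Subject to this, let $F$ have the fewest elements. The image of an endomorphism of $F$ is an equally good choice. Hence every endomorphism is onto, and thus an automorphism.

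Now let $g:F'\to F$ be a morphism from a pattern, and take a small pattern $F''\subseteq F'$. There is a morphism $s_0:F\to F''$, and $s_0\circ(g\circ s_0)^{-1}$ is a section of $g$. So $F$ is minimal.

Every minimal pattern is small, since the inclusion of a small subpattern has a section. To test minimality, it suffices to consider small $F'$. $\square$

Let $F$ be a pattern. The graph $H_F$ has the anchors as vertices, with two distinct anchors adjacent if a role edge joins them. An anchor is *labelled* if it carries a concept name or is incident to a tree edge. Let $S_F$ be the set of labelled anchors.

Each tree of $F$ is described, up to homomorphism, by a concept of the logic built from concept names, $\top$, $\sqcap$ and $\exists$. We write $\lambda(u)$ for the concept that describes the tree of an anchor $u$, including the concept names at $u$.

Let $H$ be a graph and $S\subseteq V(H)$. A *rooted decomposition* of $(H,S)$ consists of a set $U\supseteq S$ and a tree decomposition of $H[U]$, such that the neighbourhood $N(Z)$ of each component $Z$ of $H-U$ lies in one bag. The least width of a rooted decomposition is $\mathrm{tw}(H,S)$ (Jansen and Swennenhuis 2024; Hodor et al. 2024). All widths are taken to be at least 0.

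**Proposition 4** (Hodor et al. 2024, based on Marx, Seymour and Wollan 2017). *For every $k$, if $\mathrm{tw}(H,S)$ is large enough, then $H$ has a $k\times k$ grid minor in which every branch set of the first row meets $S$.*

The case $S=V(H)$ is the usual excluded grid theorem. We define three widths of $q$, each as a maximum over its minimal patterns $F$:

- the *treewidth* $\mathrm{tw}(q)$ is the largest treewidth of $H_F$;
- the *labelled width* $\mathrm{lw}(q)$ is the largest treewidth of a component of $H_F$ that meets $S_F$;
- the *rooted width* $\mathrm{rw}(q)$ is the largest value of $\mathrm{tw}(H_F,S_F)$.

All three are computable, and $\mathrm{rw}(q)\le\mathrm{lw}(q)\le\mathrm{tw}(q)$. The first is the familiar measure.

**Observation 5.** *For $w\ge1$, we have $\mathrm{tw}(q)\le w$ if and only if $q$ is equivalent to a union of CQs whose graphs have treewidth at most $w$.*

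*Proof.* Every interpretation is a forest structure in which all elements are anchors. So by Lemma 3, $q$ is equivalent to the union of its minimal patterns, read as CQs. Their treewidth is at most $\max(1,\mathrm{tw}(q))$.

Conversely, let $F$ be minimal. Some CQ $p$ of the equivalent union has a match in $F$. Contract all role atoms of $p$ that are matched to tree edges. Each resulting class of variables is matched into one tree of $F$. Take a copy of that tree for each class, and join the anchors of the copies as the remaining role atoms prescribe. This gives a pattern $F'$ with a morphism to $F$, and $H_{F'}$ is a minor of the graph of $p$. A section embeds $H_F$ into $H_{F'}$. $\square$

### Classical Complexity Results

Entailment is coNP-complete in data complexity for all four logics. In combined complexity it is EXPTIME-complete for ALC and 2EXPTIME-complete for ALCI (Lutz 2008). With empty TBoxes, and assuming FPT ≠ W[1], a decidable class of UCQs is fixed-parameter tractable exactly if tw is bounded on it (Grohe 2007; Chen 2014).

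### Parameterized Complexity Results

**Theorem 6.** *Let $\mathcal C$ be a nonempty decidable class of Boolean UCQs.*

1. *If tw is bounded on $\mathcal C$, then $\mathrm{Ent}(\mathcal C)$ is para-coNP-complete. Otherwise it is W[1]-hard, and so not in para-coNP under Hypothesis A.*
2. *If lw is bounded on $\mathcal C$, then $\mathrm{Ent}(\mathcal C)$ is in $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$. Otherwise it is not in this class under Hypothesis A.*
3. *If rw is bounded on $\mathcal C$, then $\mathrm{Ent}(\mathcal C)$ is in $\mathrm{FPT}^{\mathrm{NP}}$, and $f(\kappa)+O(\log n)$ calls suffice. Otherwise it is $\Pi^p_2[*k,1]$-complete.*

We begin with the upper bounds. Let $\Lambda$ be the set of concepts describing the trees of the minimal patterns. A *fact* is an expression $C(a)$ or $\exists C$, where $C\in\Lambda$ and $a$ is an individual. The fact $\exists C$ says that $C$ is nonempty. The *profile* of a model is the set of facts true in it. A set $\Pi$ of facts is *admissible* if it contains the profile of some model of $\mathcal T,\mathcal A$.

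A minimal pattern *occurs* in $\Pi$ if there is a map $h$ from its anchors to individuals such that:

- $h$ sends edges between anchors to role assertions of $\mathcal A$;
- $\lambda(u)(h(u))\in\Pi$ for each labelled anchor $u$;
- $\exists C\in\Pi$ for the concept $C$ of each floating tree.

**Lemma 7.** *We have $\mathcal T,\mathcal A\not\models q$ if and only if there is an admissible set in which no minimal pattern occurs. Admissibility is in para-NP for the parameter $\kappa$.*

*Proof.* If a pattern occurs in the profile of a model, it maps into that model, which therefore satisfies $q$. So the profile of a countermodel is as required. Conversely, let $\Pi$ contain the profile of a model. Then it also contains the profile of the unravelling $\mathcal J$. If $\mathcal J$ satisfies $q$, a minimal pattern maps to $\mathcal J$ by Lemma 3, and hence occurs in $\Pi$.

For the second claim we may work in ALCQI. Add $C\sqsubseteq\bot$ to $\mathcal T$ for each $C\in\Lambda$ with $\exists C\notin\Pi$. Let $\Gamma$ be the set of subconcepts of this TBox and of $\Lambda$, and let $M\ge1$ bound the numbers in them. Guess a *type* $\theta(a)\subseteq\Gamma$ for each individual, such that $C(a)\in\Pi$ for all $C\in\theta(a)\cap\Lambda$. It remains to test whether some model gives each $a$ exactly the concepts $\theta(a)$ from $\Gamma$.

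The *star* of $a$ is the following knowledge base, with the extended TBox. It has a centre that carries the concept assertions of $a$ for names in $\Gamma$. For each role $R$ of $\Gamma$ or its inverse, and each asserted $R$-neighbour $b$ of $a$, the centre has a separate leaf as an $R$-neighbour. We keep at most $M+1$ leaves for each pair $(R,\theta(b))$. We assert that the centre and the leaves have exactly the types $\theta(a)$ and $\theta(b)$. The size of a star is bounded computably in $\kappa$, so its consistency can be tested in time $f(\kappa)$.

If a model realizes $\theta$, its full tree unravelling from $a$ satisfies the star of $a$. Conversely, suppose all stars have models. Unravel them, keep the tree of each centre, and add the assertions of $\mathcal A$. Non-central elements keep their neighbours. For each role and type, a centre has as many named neighbours as it had leaves, or both numbers exceed $M$. By induction on concepts, every element satisfies the same members of $\Gamma$ as before. We obtain a model that realizes $\theta$. $\square$

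**Proposition 8.** *Entailment is in $\Pi^p_2[*k,1]$. With a SAT oracle, it can be decided in time $f(\kappa)\,n^{O(w+1)}$, where $w=\mathrm{rw}(q)$. Moreover, the membership claims of Theorem 6 hold.*

*Proof.* To certify non-entailment, guess $\Pi$ and verify its admissibility. Whether a minimal pattern occurs in $\Pi$ is an instance of UCQ evaluation over a database, with query size at most $f(\kappa)$. This is a W[1] question (Papadimitriou and Yannakakis 1999), so we can output an equivalent Clique instance. Runs that fail the verification output a positive instance. Lemma 1 now gives the first claim.

Next, fix for each minimal pattern $F$ a rooted decomposition of $(H_F,S_F)$ of width at most $w$, with vertex set $U$. For each component $Z$ of $H_F-U$ and each map from $N(Z)$ to individuals, ask the oracle the following *test*: does the map extend to $Z$ so that all edges between anchors that touch $Z$ become role assertions? There are at most $f(\kappa)n^{w+1}$ tests. Since $Z$ contains no labelled anchor, their answers do not depend on $\Pi$.

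Given these answers, the occurrence of $F$ in $\Pi$ is a constraint problem on $U$ in which every constraint lies within a bag. Dynamic programming solves it in time $f(\kappa)n^{O(w+1)}$. By Lemma 7 and the Cook–Levin construction, one further call decides non-entailment.

To save calls, find the number of successful tests by binary search, asking whether at least $j$ tests succeed. The last call guesses that many successful tests together with witnesses, and thereby knows all the answers. For bounded $w$, this takes $f(\kappa)+O(\log n)$ calls.

If lw is bounded, let $U$ be the union of the components that meet $S_F$. Every $N(Z)$ is then empty, so there are only $f(\kappa)$ tests. If tw is bounded, let $U=V(H_F)$. There are then no tests, and we have a many-one reduction to UNSAT. $\square$

The lower bounds go through an auxiliary problem $\mathrm{Avoid}(H,S)$. An instance consists of:

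- disjoint finite sets $D_u$ for $u\in V(H)$;
- a relation $E_{uv}\subseteq D_u\times D_v$ for each edge $uv$, with $E_{vu}$ its inverse;
- a 3CNF formula $\Phi$ whose variables include the elements of $D_u$ for all $u\in S$.

A *selection* picks $d_u\in D_u$ for each $u$ so that $(d_u,d_v)\in E_{uv}$ for all edges. It is *active* under an assignment if $d_u$ is true for all $u\in S$. The instance is positive if some satisfying assignment of $\Phi$ has no active selection.

**Lemma 9.** *Let $F$ be a minimal pattern for $q$. From $F$ we can compute a TBox $\mathcal T_F$ without counting that has the following property. From $F$ and an instance of $\mathrm{Avoid}(H_F,S_F)$, we can compute in polynomial time an ABox $\mathcal A$ such that the instance is positive if and only if $\mathcal T_F,\mathcal A\not\models q$.*

*Proof.* Take a fresh concept name $T$ and fresh roles $p_1,p_2,p_3,o$ and $w_u$ for $u\in S_F$. The TBox consists of
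$$\exists p_1.\neg T\sqcap\exists p_2.\neg T\sqcap\exists p_3.\neg T\sqsubseteq\bot,\qquad T\sqcap\exists o.T\sqsubseteq\bot,\qquad \exists w_u.T\sqsubseteq\lambda(u).$$
The ABox has an individual for each element of each $D_u$, for each clause, and an individual $\langle l\rangle$ for each literal $l$. It contains:

- $r(d,d')$ for each edge $r(u,v)$ between distinct anchors and each $(d,d')\in E_{uv}$;
- $r(d,d)$ for each loop $r(u,u)$ and each $d\in D_u$;
- a copy of each floating tree;
- $p_i(c,\langle l_i\rangle)$ for each clause $c=l_1\vee l_2\vee l_3$ and $i\le3$;
- $o(\langle x\rangle,\langle\neg x\rangle)$ for each variable $x$;
- $w_u(d,\langle d\rangle)$ for $u\in S_F$ and $d\in D_u$.

Suppose the instance is negative, and take any model. Make $x$ true if $\langle x\rangle$ is in $T$. By the second inclusion every literal in $T$ is true, so by the first the assignment satisfies $\Phi$. There is thus an active selection. By the third inclusion, it extends to a homomorphism from $F$ into the model. Hence the model satisfies $q$.

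Suppose an assignment shows that the instance is positive. Start from the assertions, interpret $T$ by the true literals, and attach a copy of the tree of $u$ to each true $d\in D_u$ with $u\in S_F$. This is a model. Drop the fresh symbols and the individuals for clauses and literals, which no match of $q$ can use. What remains is a forest structure $B$ with anchors $\bigcup_u D_u$ and a natural morphism to $F$.

If $B$ satisfied $q$, this morphism would have a section $s$, and $(s(u))_u$ would be a selection. For labelled $u$, the element $s(u)$ would carry a concept name or a tree edge, so it would be true. The selection would be active, a contradiction. $\square$

*Proof of Theorem 6.* Only the lower bounds remain. The first two inclusions of $\mathcal T_F$ and the assertions for $p_i$ and $o$ reduce UNSAT to the entailment of any fixed query. This gives para-coNP-hardness.

In each unbounded case, we are given $k\ge2$ and enumerate $\mathcal C$ until we find a minimal pattern $F$ with a suitable $k\times k$ grid minor. The search ends by Proposition 4, and its duration depends only on $k$. By Lemma 9, it then suffices to construct instances of $\mathrm{Avoid}(H_F,S_F)$.

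We use the *grid encoding* of a graph $G$. If $u$ lies in the branch set of cell $(i,j)$, let $D_u$ be a copy of the set of pairs $(a,b)$ of vertices, with $a=b$ if $i=j$ and $ab\in E(G)$ if $i\ne j$. All other sets $D_u$ are singletons. The relation $E_{uv}$ requires equal first entries if the cells of $u$ and $v$ share a row, and equal second entries if they share a column. It imposes nothing else. Branch sets are connected, so the selections are exactly those that give cell $(i,j)$ the pair $(x_i,x_j)$ for some $k$-clique $x_1,\dots,x_k$.

*Unbounded tw.* Use the grid encoding, and let $\Phi$ make all elements true. Then $q$ is entailed if and only if $G$ has a $k$-clique.

*Unbounded rw.* We reduce from Clique Avoidance. Choose a grid minor with a labelled anchor $s_j$ in the branch set of each cell $(1,j)$. Use the grid encoding. Extend the given formula so that the element $(a,b)$ of $D_{s_j}$ is true exactly if the vertex $b$ is, and all other elements are true. The active selections are then the $k$-cliques of true vertices. By Lemma 1, non-entailment is $\Sigma^p_2[*k,1]$-hard.

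*Unbounded lw.* Choose a grid minor in a component $K$ that contains a labelled anchor $s$. Let $G_1,\dots,G_m$ be graphs on $N\ge k$ vertices. Let $e$ be the largest index of a graph with a $k$-clique, or 0 if there is none.

On $K$, take the disjoint union of the grid encodings of the $G_j$ with $j$ odd. Elsewhere take singletons and full relations. Since $K$ is connected, a selection uses a single index $j$. Let $\Phi$ describe an even number $i\le m$ and, if $i>0$, a $k$-clique of $G_i$. Let it make an element of $D_s$ true exactly if its index exceeds $i$, and make all other elements true. This instance is positive if and only if $e$ is even.

Suppose $\mathrm{Ent}(\mathcal C)\in\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$. Then we can compute $e\bmod 2$ with exactly $t$ calls, where $t$ depends on $k$ but not on $m$ or $N$. Put $m=2^{t+1}+1$.

Run this algorithm, cut off at its time bound, with an arbitrary answer string $\sigma\in\{0,1\}^t$. Let $\mathrm{out}(\sigma)\in\{0,1\}$ be the result. Call $\sigma$ *sound* if every formula answered by 1 is satisfiable. Read as a binary number, the correct string is the largest sound one. Define
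$$\rho(G_1,\dots,G_m)=\max\{2\sigma+\mathrm{out}(\sigma):\sigma\text{ is sound}\}.$$
Then $0\le\rho\le m-2$ and $\rho\equiv e\pmod2$. Moreover, lower bounds on $\rho$ can be verified in nondeterministic fpt-time.

Call a tuple $(Z_{i+1},\dots,Z_m)$ of graphs without $k$-cliques *good* if
$$\rho(Y_1,\dots,Y_i,Z_{i+1},\dots,Z_m)\le i-2$$
for all graphs $Y_1,\dots,Y_i$ with $k$-cliques. The empty tuple, with $i=m$, is good. Take a good tuple with least $i$. Since $\rho\ge0$, we have $i\ge2$. We claim that a graph $G$ has no $k$-clique if and only if
$$\rho(Y_1,\dots,Y_{i-1},G,Z_{i+1},\dots,Z_m)>i-2$$
for some graphs $Y_1,\dots,Y_{i-1}$ with $k$-cliques.

If $G$ has a $k$-clique, goodness rules this out. If it has none, then $(G,Z_{i+1},\dots,Z_m)$ is not good, so some choice of the $Y_j$ gives $\rho\ge i-2$. Here $e=i-1$, so parity makes the inequality strict.

With the good tuple as advice, the condition can be verified in nondeterministic fpt-time. This contradicts Hypothesis A. $\square$

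### Interpretation of the Results

Theorem 6 sorts query classes into four levels, and all four occur. For $k\ge3$, let $\tau_k=\{r(x_i,x_j):1\le i<j\le k\}$. If a match of $\tau_k$ sends one variable to a non-anchor, it sends all the others to a single anchor with an $r$-loop. This determines the minimal patterns of the examples in Table 1.

| Widths on $\mathcal C$ | Complexity of $\mathrm{Ent}(\mathcal C)$ | Example |
|---|---|---|
| tw bounded | para-coNP-complete | paths |
| lw bounded, tw not | in $\mathrm{FPT}^{\mathrm{NP}}[\mathrm{few}]$; W[1]-hard | $\tau_k$ |
| rw bounded, lw not | in $\mathrm{FPT}^{\mathrm{NP}}$; few calls fail under Hypothesis A | $\tau_k\cup\{A(x_1)\}$ |
| rw unbounded | $\Pi^p_2[*k,1]$-complete | $\tau_k\cup\{A(x_1),\dots,A(x_k)\}$ |

*Table 1: The classification by query class.*

The boundary depends on inverse roles, but not on counting. Consider $\tau_k\cup\{r'(y_i,x_i):i\le k\}$. With inverse roles, each $x_i$ can be labelled by $\exists r'^-.\top$, and the rooted width is $k-1$. Without them, the only minimal pattern has no labelled anchor. These queries thus need few solver calls in ALCQ, while they are $\Pi^p_2[*k,1]$-complete in ALCI.

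## 4 Case Study 2: The Exponent of a Single Query

Theorem 6 concerns infinite classes of queries. We now show that rooted width also governs the cost of an individual query.

### Classical Complexity Results

Marx (2010) showed, under the Exponential Time Hypothesis, that the exponent for binary constraint problems on graphs of treewidth $w$ cannot be reduced to $o(w/\log w)$. We use the routing theorem behind his proof.

Call a set $W$ of $2t+1$ vertices of $H$ *$t$-linked* if, for every set $P$ of at most $t$ vertices, some component of $H-P$ contains more than $t$ vertices of $W$.

**Proposition 10** (Leighton and Rao 1999; Feige, Hajiaghayi and Lee 2008; see Marx 2010). *There is a constant $c$ with the following property. If $t\ge2$ and $W$ is $t$-linked, then one can choose a random $u$–$v$ path for each $(u,v)\in W^2$ so that every vertex lies on at most $c\,t\log t$ of these paths in expectation.*

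### Parameterized Complexity Results

**Theorem 11.** *Assume Hypothesis B. There are constants $\gamma>0$ and $w_0$ with the following property. For every Boolean UCQ $q$ with $w=\mathrm{rw}(q)\ge w_0$, there is a TBox $\mathcal T$ such that no deterministic algorithm with a SAT oracle decides $\mathcal T,\mathcal A\models q$ in time $O(n^{\gamma w/\log w})$.*

We need a rooted version of the standard separator argument for treewidth.

**Lemma 12.** *If $\mathrm{tw}(H,S)>4t$, then $H$ has a $t$-linked set $W$ and $2t+1$ disjoint paths from $W$ to $S$.*

*Proof.* Suppose there is no such set. We construct a rooted decomposition with bags of size at most $4t+1$. The construction processes connected sets $Z$ that meet $S$ and satisfy $|N(Z)|\le2t$. It starts with the components of $H$ that meet $S$.

Pick $s\in Z\cap S$ and put $W=N(Z)\cup\{s\}$. Choose $P$ by the first applicable case.

1. If $|W|\le2t$, let $P=\emptyset$.
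2. If some set of at most $2t$ vertices meets all paths from $W$ to $S$, let $P$ be such a set.
3. Otherwise, Menger's theorem gives $2t+1$ disjoint paths, so $W$ is not $t$-linked. Let $P$ witness this.

Create the bag $W\cup(P\cap Z)$. For every component $Z'$ of $Z$ minus this bag, $N(Z')$ lies in the bag. If $Z'$ avoids $S$, leave it outside $U$.

If $Z'$ meets $S$, then $|N(Z')|\le2t$. Indeed, $N(Z')\subseteq W$ in the first case, and $N(Z')\subseteq P$ in the second. In the third case, $N(Z')$ consists of vertices of $P$ and of vertices of $W$ from a single component of $H-P$. So we can process $Z'$ and attach its bag as a child. The recursion ends because $s\notin Z'$. $\square$

*Proof of Theorem 11.* Take a minimal pattern $F$ with $\mathrm{tw}(H_F,S_F)=w$, and let $\mathcal T=\mathcal T_F$. Put $t=\lfloor(w-1)/4\rfloor$ and take $W$ from Lemma 12. Given $\exists X\forall Y\psi$, let $\chi$ be the 3CNF formula $\neg\psi$, with $\ell$ clauses. We may assume that every variable occurs in $\chi$ and that $\ell$ is large compared with $F$.

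Distribute the clauses evenly over the vertices of $W$. For each variable, order its occurrences and form a *link* between the locations of each two consecutive ones. Every vertex of $W$ is an end of $O(\ell/t)$ links.

Route a link from $u$ to $v$ through a uniformly random $z\in W$, using the random paths of Proposition 10. Each pair in $W^2$ is used $O(\ell/t^2)$ times in expectation. So each vertex lies on $O(\ell\log t/t)$ routes in expectation. We achieve the same bound deterministically by dividing the links from $u$ to $v$ among the possible routes in proportion to their probabilities. The rounding error depends only on $F$.

For each variable in $X$, also add the path of Lemma 12 from its first location to $S_F$. These paths add $O(\ell/t)$ to the load of a vertex.

Each variable $x$ now has a connected set $B_x$ of vertices, consisting of its locations and routes. This set meets $S_F$ if $x\in X$. Every vertex lies in $O(\ell\log t/t)$ of the sets.

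Let $D_u$ consist of the assignments to $\{x:u\in B_x\}$ that satisfy the clauses located at $u$. Let $E_{uv}$ require agreement on shared variables. By connectedness, selections correspond to satisfying assignments of $\chi$. Let $\Phi$ leave the variables $X$ free, and make $d\in D_u$ true, for $u\in S_F$, exactly if $d$ agrees with their values. Active selections then correspond to satisfying assignments of $\chi$ that extend these values. So the instance is positive if and only if $\exists X\forall Y\psi$ is true.

By Lemma 9, we obtain an ABox in time $2^{c'\ell\log t/t}$, for an absolute constant $c'$ and all large $\ell$. Choose $w_0$ so that $c'\log t/t<\delta$ whenever $w\ge w_0$. An algorithm as in the theorem would take time $2^{O(\gamma\ell)}$ on this ABox. For small enough $\gamma$, this contradicts Hypothesis B. $\square$

**Corollary 13.** *Under Hypothesis B, no $\Pi^p_2[*k,1]$-hard problem is in $\mathrm{FPT}^{\mathrm{NP}}$. In particular, for decidable $\mathcal C$, the problem $\mathrm{Ent}(\mathcal C)$ is in $\mathrm{FPT}^{\mathrm{NP}}$ if and only if rw is bounded on $\mathcal C$.*

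*Proof.* Otherwise Proposition 8 would give one exponent for all TBoxes and queries. This contradicts Theorem 11, since rooted width is unbounded. The second claim follows from Theorem 6. $\square$

### Interpretation of the Results

The lower bound charges nothing for the solver's own work. It applies to every deterministic way of using a solver, including lazy grounding and counterexample-guided refinement. The upper bound comes from a simple strategy: evaluate the unlabelled parts of the query first, and encode the rest along a tree decomposition.

| Bound for $w=\mathrm{rw}(q)$ | Time with a SAT oracle | Scope |
|---|---|---|
| upper | $f(\kappa)\,n^{O(w+1)}$ | all TBoxes (Proposition 8) |
| lower | $n^{\Omega(w/\log w)}$ | some TBox, large $w$, Hypothesis B (Theorem 11) |

*Table 2: The exponent of a single query.*

## 5 Case Study 3: Restricting the TBoxes

We now allow all queries and restrict the TBox. We work in ALCQI, which contains the other three logics.

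### Materializable TBoxes

An ELI concept is built from concept names, $\top$, $\sqcap$ and $\exists R.C$, with inverse roles allowed. Call $\mathcal T$ *materializable* if the following holds for all ABoxes $\mathcal A$, ELI concepts $C_i$, individuals $a_i$ and $m\ge1$: whenever $\mathcal T,\mathcal A$ entails $C_1(a_1)\vee\dots\vee C_m(a_m)$, it entails one of the disjuncts. This is the ABox disjunction property, by which Lutz and Wolter (2017) characterize materializability.

### Classical Complexity Results

Lutz and Wolter (2017) study ALCI with functional roles. They show that TBoxes that are not materializable have coNP-hard data complexity. The converse fails, since some materializable ALC TBoxes are coNP-hard as well. With functional roles, there is no dichotomy between polynomial time and coNP-hardness unless P = NP.

### Parameterized Complexity Results

**Theorem 14.** *Consider entailment of arbitrary Boolean UCQs, with the TBox taken from a decidable class of ALCQI TBoxes. If all TBoxes in the class are materializable, the problem is in $\mathrm{FPT}^{\mathrm{NP}}$. Otherwise it is $\Pi^p_2[*k,1]$-complete, already for CQs and any one TBox that is not materializable.*

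*Proof.* Let $\mathcal T$ be materializable. By Lemma 7, oracle calls decide whether $\mathcal T,\mathcal A$ is consistent and which facts it entails. Indeed, a fact is entailed exactly if the set of all other facts is not admissible. If the knowledge base is inconsistent, we accept. Otherwise let $\Pi$ be the set of entailed facts.

We claim that $\Pi$ is admissible. By materializability and compactness, there is a model in which an ELI concept holds at an individual only if this is entailed. Its unravelling has the same property, and all its elements are connected to individuals. If $C\in\Lambda$ is nonempty in the unravelling, then some concept $\exists R_1.\cdots\exists R_j.C$ holds at an individual. This is entailed, so $\exists C\in\Pi$. The profile of the unravelling is therefore $\Pi$.

Thus $\Pi$ is the least admissible set. By Lemma 7, $q$ is entailed exactly if a minimal pattern occurs in $\Pi$. One more call decides this.

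Now suppose $\mathcal T$ is not materializable. Membership follows from Proposition 8. For hardness, take an ABox $\mathcal A_0$ and an entailed disjunction $C_1(a_1)\vee\dots\vee C_m(a_m)$, with $m\ge2$, from which no disjunct can be dropped. For each $i$, there is a model $\mathcal I_i$ of $\mathcal T,\mathcal A_0$ in which only the $i$-th disjunct holds.

Let $(G,k,\Phi)$ be an instance of Clique Avoidance. Our ABox contains a copy $\mathcal A_0^x$ of $\mathcal A_0$ for each variable $x$. For each $i$, it also contains a separate copy of a finite part of $\mathcal I_i$ that witnesses $C_i(a_i)$, with $a_i$ renamed to $d_i$. All roles introduced below are fresh.

*Literals.* For each $x$ and $i$, add an individual $t_{x,i}$ with the assertions $e_i(t_{x,i},a_i^x)$ and $e_j(t_{x,i},d_j)$ for $j\ne i$. Add $g(\langle\neg x\rangle,t_{x,1})$, and $g(\langle x\rangle,t_{x,i})$ for $i\ge2$. Add two more individuals $\mathbf 1$ and $t_*$, with $g(\mathbf 1,t_*)$ and $e_j(t_*,d_j)$ for all $j$. Put
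$$L=\exists g.(\exists e_1.C_1\sqcap\dots\sqcap\exists e_m.C_m).$$

*Clauses and graph.* For each clause $c=l_1\vee l_2\vee l_3$, add $p_j(c,\langle\overline{l_j}\rangle)$ for $j\le3$, where $\overline l$ is the complement of $l$, and add $v(c,\mathbf 1)$. Add an individual $c_G$ with $p_j(c_G,\mathbf 1)$ for $j\le3$ and $v(c_G,\langle x\rangle)$ for all vertices $x$. Finally, add $E(\mathbf 1,\mathbf 1)$, and $E(\langle x\rangle,\langle x'\rangle)$ for all adjacent $x,x'$.

The query, with $L$ unfolded into atoms, is
$$q_k=\bigwedge_{j\le3}\big(p_j(h,z_j)\wedge L(z_j)\big)\wedge\bigwedge_{i\le k}\big(v(h,y_i)\wedge L(y_i)\big)\wedge\bigwedge_{i<j\le k}E(y_i,y_j).$$

Suppose the instance is negative, and take any model. Make $x$ false if $C_1(a_1^x)$ holds, and true otherwise. By the entailed disjunction, every true literal satisfies $L$, and so does $\mathbf 1$. The assignment either falsifies a clause $c$ or has a $k$-clique of true vertices. Accordingly, $q_k$ has a match with $h\mapsto c$ or with $h\mapsto c_G$.

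Suppose an assignment shows that the instance is positive. Form the disjoint union of the following models of $\mathcal T$:

- a copy of $\mathcal I_1$ for each false variable, and of $\mathcal I_2$ for each true variable;
- a copy of $\mathcal I_i$ for each $d_i$;
- an arbitrary model for each remaining individual.

Interpret the fresh roles exactly as asserted. This is a model of the knowledge base, and a literal satisfies $L$ in it only if it is true. A match of $q_k$ must send $h$ to a clause or to $c_G$. It would thus exhibit a falsified clause or a $k$-clique of true vertices. Hence $q_k$ is not entailed, and hardness follows from Lemma 1. $\square$

### Interpretation of the Results

Classically, materializability is only a necessary condition for tractability. Under Hypothesis B, it is the exact condition once the query is a parameter and a solver is available. The single axiom $\top\sqsubseteq A\sqcup B$ already gives the full parameterized complexity of ALCQI query entailment.

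| TBox | Data complexity | Parameter $\kappa$ (Theorem 14) |
|---|---|---|
| materializable | ranges from P to coNP-complete | in $\mathrm{FPT}^{\mathrm{NP}}$ |
| not materializable | coNP-complete | $\Pi^p_2[*k,1]$-complete |

*Table 3: The classification by TBox.*

## 6 Directions for Future Research

We have not classified arbitrary classes of *pairs* $(\mathcal T,q)$, and our two criteria do not simply combine. Let $\mathcal T$ make $A$ and $B$ complementary. Let $q_k$ be the union of all CQs obtained from $\tau_k$ by labelling each variable with $A$ or $B$, using $A$ an odd number of times. This TBox is not materializable, and the rooted width is unbounded. Yet non-entailment is the solvability of a linear system over the two-element field, with an equation for each match of $\tau_k$ and each assertion about $A$ or $B$. A SAT oracle can repeatedly find an equation outside the current span, so the problem is in $\mathrm{FPT}^{\mathrm{NP}}$. A classification of pairs must account for such algebraic redundancy.

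Our theorems also leave out answer variables, role hierarchies, transitive roles and nominals. On the practical side, it would be useful to measure the rooted width of real queries and to implement the strategy of Proposition 8.

## 7 Conclusion

Entailment of Boolean UCQs in ALC, ALCI, ALCQ and ALCQI, parameterized by the TBox and the query, is $\Pi^p_2[*k,1]$-complete. Under Hypotheses A and B, we determined which decidable restrictions on the queries alone, or on the TBoxes alone, allow an fpt-algorithm with a SAT solver. For queries the criterion is bounded rooted width, and two larger widths govern the kind of reduction that is needed. For TBoxes the criterion is materializability.
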